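\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathbb{E}_X}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Elementary Proof of the Expansion of the Error Density\\ Estimator in a Semiparametric Transformation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model $\Lambda_{\theta_o}(Y)=m(X)+\eps$, Samb, Heuchenne and Van Keilegom (2011) state that the kernel density estimator computed from residuals is asymptotically equivalent to the one computed from the true errors. Starting, as they do, from a root-$n$ consistent estimator of $\theta_o$, we give a short proof based on one Taylor expansion of the kernel and a few moment bounds. The equivalence turns out to hold if and only if the mean and the mean square of the smoothing bias of the regression estimator are negligible. The original argument uses this condition tacitly, and we show by an example that the statement is false without it.
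\end{abstract}

\section{Introduction}

Suppose that we observe an i.i.d.\ sample $(X_i,Y_i)$, $1\le i\le n$, from a pair of real random variables that satisfies
\begin{equation}
\Lambda_{\theta_o}(Y)=m(X)+\eps. \label{model}
\end{equation}
Here $\{\Lambda_\theta:\theta\in\Theta\subset\R^p\}$ is a known family of strictly increasing functions, $\theta_o$ and $m$ are unknown, and the error $\eps$ is centered and independent of $X$. The object of interest is the density $f$ of $\eps$.

Samb, Heuchenne and Van Keilegom (2011), henceforth SHV, estimate $f$ by applying a kernel with bandwidth $b$ to the residuals. Their main result, Theorem 3.1, says that this estimator differs by $\oP((nb)^{-1/2})$ from the one based on the true errors. Their Theorem 3.2 deduces asymptotic normality. We refer throughout to the 2011 preprint; we have not had access to the journal version (Colling, Heuchenne, Samb and Van Keilegom, 2015).

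Parametric transformations of the response were studied by Box and Cox (1964), and the estimation of $\theta_o$ in (\ref{model}) by Linton, Sperlich and Van Keilegom (2008). The distribution function of the error is treated by Heuchenne, Samb and Van Keilegom (2015) and Neumeyer, Noh and Van Keilegom (2016). For the error density without a transformation, see Cheng (2005), who splits the sample, Efromovich (2005), and Samb (2011). The last paper is the closest to ours in method. It uses a third order expansion of the kernel, six moments of the error and nine lemmas. The proof in SHV handles the estimation of $m$ by analogy with Lemma A.1 of Linton, Sperlich and Van Keilegom (2008). It then handles the estimation of $\theta_o$ by two further expansions of the kernel and a uniform convergence rate adapted from Einmahl and Mason (2005).

Our proof needs neither that lemma nor a uniform rate for the regression estimator. We expand the kernel once, around the true error shifted by the smoothing bias, and treat both estimation steps together. The Taylor remainder is bounded by the pointwise inequality (\ref{taylor}), so that it can be averaged and no maximum over the residuals has to be controlled. Three familiar devices enter. Conditioning on the covariates and leaving one observation out are used as in Samb (2011). A double sum is split into a linear and a degenerate part as in Hoeffding (1948). The kernel weights are controlled by an integration by parts due to Nadaraya (1965); see also Schuster (1969).

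The statement in SHV needs a correction. Their estimator uses all the residuals, but their proof bounds the smoothing bias only away from the boundary of the support of $X$. At the boundary the bias is larger, and it can make both of their theorems fail. We therefore prove the expansion under an explicit condition on the bias. This condition is weaker than the bound used by SHV, and we show that it is also necessary.

The estimators and the assumptions are set out in Section 2, and the theorems are stated in Section 3. Section 4 examines the bias condition and contains the counterexample. Section 5 concludes, and Section 6 gives the proofs.

\section{Definitions and assumptions}

\subsection{Construction of the estimators}

Let $\widehat\theta$ be an estimator of $\theta_o$. SHV take the profile likelihood estimator, which involves a kernel $K_2$ and a bandwidth $g$. Only its rate of convergence will matter here. With $K_h(z)=h^{-1}K_1(z/h)$, the Nadaraya--Watson weights and the residuals are
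$$
w_{ij}=\frac{K_h(X_j-X_i)}{\sum_{l=1}^nK_h(X_l-X_i)},\qquad
\widehat\eps_i=\Lambda_{\widehat\theta}(Y_i)-\sum_{j=1}^nw_{ij}\Lambda_{\widehat\theta}(Y_j).
$$
Fix a Borel subset $S$ of the support $\mathcal X$ of $X$, with $\pi_S=\PP(X\in S)>0$. Let $I=\{i:X_i\in S\}$ and $N=|I|$, and define
\begin{equation}
\widehat f(t)=\frac1{Nb}\sum_{i\in I}K_3\Big(\frac{\widehat\eps_i-t}b\Big),\qquad
\widetilde f(t)=\frac1{Nb}\sum_{i\in I}K_3\Big(\frac{\eps_i-t}b\Big).
\end{equation}
For $S=\mathcal X$ we have $N=n$, and these are exactly the two estimators of SHV. A smaller set $S$ gives trimmed estimators, as in Samb (2011).

\subsection{Notations}

A dot denotes differentiation in $\theta$, $\|\cdot\|$ is the Euclidean norm, and $C$ is a constant that does not depend on $n$ and may change from line to line. We write $\EX$ for expectation given $X_1,\dots,X_n$. For $x\in S$ put
$$
\overline f_X(x)=\E K_h(X-x),\qquad
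\nu(x)=\E\big[\{m(X)-m(x)\}K_h(X-x)\big],\qquad
\beta(x)=\frac{\nu(x)}{\overline f_X(x)}.
$$
The nonrandom function $\beta$ is the smoothing bias of the regression estimator. Its first two moments are
$$
\mu_1=\E[\beta(X)\mid X\in S],\qquad \mu_2=\E[\beta^2(X)\mid X\in S].
$$

\subsection{Technical assumptions}

\begin{itemize}
\item[\bf(C1)] For $j=1,3$, the kernel $K_j$ is symmetric, twice continuously differentiable, and zero outside $[-1,1]$. It integrates to one, and its moments of orders $1,\dots,q_j-1$ vanish, where $q_j\ge4$.

\item[\bf(C2)] $h\to0$, $b\to0$, $(nb^5)^{-1}=O(1)$ and $nb^3h^2\to\infty$.

\item[\bf(C3)] $X$ has a bounded density $f_X$, and $m$ is Lipschitz on $\mathcal X$.

\item[\bf(C4)] $\E\eps^4<\infty$, the density $f$ has $q_3$ continuous derivatives, and $f$ and $f'$ are bounded.

\item[\bf(C5)] On some ball around $\theta_o$, the map $\theta\mapsto\Lambda_\theta(y)$ is twice continuously differentiable and $\E\sup_\theta\|\ddot\Lambda_\theta(Y)\|<\infty$. Also, $\sup_{x\in\mathcal X}\E[\|\dot\Lambda_{\theta_o}(Y)\|^4\mid X=x]<\infty$.

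\item[\bf(C6)] The function $\phi(x,s)=\dot\Lambda_{\theta_o}(\Lambda_{\theta_o}^{-1}(m(x)+s))f(s)$ is continuously differentiable in $s$, and $s\mapsto\E\|\partial_s\phi(X,s)\|$ is locally bounded.

\item[\bf(C7)] $\widehat\theta-\theta_o=\OP(n^{-1/2})$.

\item[\bf(D)] There is a $c>0$ such that $\inf_{x\in S}\overline f_X(x)\ge c$ for all large $n$.
\end{itemize}

With the usual conventions on kernels and bandwidths, (C1)--(C6) are contained in assumptions (A1)--(A7) and (A9)(ii) of SHV. Condition (C7) is an input that we share with SHV and do not reprove. They obtain it under their assumptions from Theorem 4.1 of Linton, Sperlich and Van Keilegom (2008), which states that $\sqrt n(\widehat\theta-\theta_o)$ has a centered normal limit for the profile likelihood estimator. Any other root-$n$ consistent estimator may be used, and so may $\widehat\theta=\theta_o$.

Condition (D) keeps the denominator of the regression estimator away from zero at the points where it is used. SHV do not list it. Under their assumptions it holds automatically on their inner set $\mathcal X_0$, whose closure lies in the interior of $\mathcal X$; this is the only set on which they study the regression estimator. It also holds on all of $\mathcal X$ if $\mathcal X$ is an interval and $\int_{-s}^1K_1>0$ for $0\le s\le1$ (see Proposition \ref{bias}). We make no claim when (D) fails.

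\section{Asymptotic results}

The first theorem is the asymptotic representation. For $S=\mathcal X$, its conclusion (\ref{main}) is that of Theorem 3.1 in SHV.

\begin{thm}\label{rep}
Suppose that {\rm(C1)--(C7)} and {\rm(D)} hold. Then
\begin{equation}
\widehat f(t)-\widetilde f(t)=\oP\big((nb)^{-1/2}\big)\quad\text{for every }t\in\R \label{main}
\end{equation}
if and only if
\begin{equation}
|\mu_1|+\mu_2=o\big((nb)^{-1/2}\big). \tag{B}
\end{equation}
\end{thm}

Thus the random errors made in estimating $\theta_o$ and $m$ are harmless, and the smoothing bias is the only possible obstruction. SHV work with the bound $\beta=O(h^{q_1})$ and assume $nh^{2q_1}\to0$. Together these give $\beta=o(n^{-1/2})$, which is more than (B) requires.

The limit distribution follows at once.

\begin{thm}\label{clt}
Suppose that {\rm(C1)--(C7)}, {\rm(D)} and {\rm(B)} hold, and that $nb^{2q_3+1}=O(1)$. Then, for every $t\in\R$,
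$$
\sqrt{nb}\,\Big(\widehat f(t)-f(t)-\frac{b^{q_3}}{q_3!}f^{(q_3)}(t)\int v^{q_3}K_3(v)\,dv\Big)
\stackrel d\longrightarrow N\Big(0,\ \frac{f(t)}{\pi_S}\int K_3^2(v)\,dv\Big).
$$
\end{thm}

\section{Examples}

This section shows when (B) holds under the smoothness assumptions of SHV. It is not used in the proofs of the two theorems. For $0\le s\le1$ write $\kappa_j(s)=\int_{-s}^1v^jK_1(v)\,dv$.

\begin{prop}\label{bias}
Assume {\rm(C1)}, {\rm(C2)} and $nh^{2q_1}\to0$. Let $\mathcal X$ be compact, and suppose that on $\mathcal X$ the function $m$ is of class $C^{q_1}$ and $f_X$ is positive and of class $C^2$.
\begin{itemize}
\item[\rm(i)] Let the closure of $S$ lie in the interior of $\mathcal X$. Then {\rm(D)} holds. Condition {\rm(B)} holds if $f_X\in C^{q_1-1}$, and also if $S$ is an interval and $f_X\in C^{q_1-2}$.
\item[\rm(ii)] Let $S=\mathcal X=[0,1]$ and $\kappa_0>0$ on $[0,1]$. Then {\rm(D)} holds, $\mu_2=O(h^3)$, and
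$$
\mu_1=\kappa h^2\{m'(0)f_X(0)-m'(1)f_X(1)\}+O(h^3),\qquad
\kappa=\int_0^1\frac{\kappa_1(s)}{\kappa_0(s)}\,ds.
$$
In particular, {\rm(B)} holds if $nbh^4\to0$.
\end{itemize}
\end{prop}

For $q_1=4$, the estimator trimmed to an inner interval therefore needs no assumption beyond those of SHV. For the untrimmed estimator one may take, for instance, $h=n^{-1/4}$ and $b=n^{-1/9}$. Other bandwidths allowed by SHV do not work, as we now show.

\medskip\noindent{\bf A counterexample.}
Let $X$ be uniform on $S=[0,1]$ and let $\eps$ be standard normal. Take $m(x)=3x^2$, $\Lambda_\theta(y)=y+\theta\sin y$, $\theta_o=0$, and $\Theta=[-a,a]$ with $a\ge0$ small. Let all three kernels equal the fourth order kernel
$$
K(v)=\tfrac{315}{512}(3-11v^2)(1-v^2)^3\,\one\{|v|\le1\},
$$
and let $h=n^{-1/6}$, $g=n^{-1/7}$ and $b=n^{-1/5}$.

Assumptions (A1)--(A7) and (A9) of SHV hold by inspection. Their assumption (A8) concerns the conditional densities $p_\theta(y|x)=f_\theta(\Lambda_\theta(y)-m_\theta(x))\Lambda_\theta'(y)$, where $m_\theta(x)=\E[\Lambda_\theta(Y)|X=x]$ and $f_\theta$ is the density of $\Lambda_\theta(Y)-m_\theta(X)$. It asks that $G(\theta)=\E\,\partial_\theta\log p_\theta(Y|X)$ be bounded away from zero outside each neighborhood of $0$, and that $G'(0)\ne0$. Here the $p_\theta$ have uniformly Gaussian tails and the $\theta$-derivatives of $\log p_\theta$ grow at most polynomially in $y$. Hence $G(0)=0$, and $-G'(0)$ is the Fisher information. The score at $\theta=0$ and $y=m(x)$ is $\cos(3x^2)$ plus a constant, so the information is positive and (A8) holds for small $a$.

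Next we check that $\kappa>0$. The function $\kappa_1(s)=\frac{63}{1024}(1-11s^2)(1-s^2)^4$ changes sign only at $s_1=11^{-1/2}$, and $\int_0^1\kappa_1=\int_0^1v^2K(v)\,dv=0$. The function $\kappa_0$ increases from $1/2$ on $[0,\sqrt{3/11}]$ and then decreases to $1$. Moreover, $\kappa_0(s_1)\le\frac12+\frac{315}{512}\int_0^{s_1}(3-11v^2)\,dv=\frac12+\frac{105}{64}s_1<1$. So $1/\kappa_0-1/\kappa_0(s_1)$ has the sign of $\kappa_1$ on $[0,1)$, and
$$
\kappa=\int_0^1\kappa_1(s)\Big\{\frac1{\kappa_0(s)}-\frac1{\kappa_0(s_1)}\Big\}ds>0.
$$
By Proposition \ref{bias}(ii), $\sqrt{nb}\,\mu_1\sim-6\kappa n^{1/15}$, and (B) fails. In fact (\ref{U}), (\ref{meanT}) and (\ref{varT}) below give $\widehat f(t)-\widetilde f(t)=\{-6\kappa f'(t)+\oP(1)\}h^2$ whenever (C7) holds, as it does trivially if $a=0$. The conclusions of Theorems 3.1 and 3.2 of SHV are then false at every $t\neq0$.

\section{Conclusions}

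Given a root-$n$ consistent estimator of the transformation parameter, the expansion of the error density estimator follows from moment calculations and the rate of the empirical distribution function of the covariate. Its validity is decided by the two numbers $\mu_1$ and $\mu_2$. With Nadaraya--Watson residuals, a kernel of high order does not in general make these small enough, and one should either trim the boundary or choose $h$ so that $nbh^4\to0$.

\section{Proofs}

{\bf Proof of Theorem \ref{rep}.}
Fix $t$ and let $k(s)=K_3((s-t)/b)$. This function vanishes outside $[t-b,t+b]$, and $|k^{(r)}|\le Cb^{-r}$ for $r=0,1,2$. The index $i$ always runs over $I$, and $j$ runs over $1,\dots,n$. We use (C2) in the form
\begin{equation}
(bh)^{-1}=o(\sqrt{nb}),\qquad b^{-2}=O(\sqrt{nb}). \label{rates}
\end{equation}
Lemma \ref{design} below provides an event, determined by the covariates and with probability tending to one, on which
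\begin{gather}
|w_{ij}|\le\frac C{nh},\qquad \sum_j|w_{ij}|\le C,\qquad \sum_i|w_{ij}|\le C, \label{weights}\\
\sum_jw_{ij}m(X_j)=m(X_i)+\beta(X_i)+\Delta\gamma_i,\qquad|\gamma_i|\le C. \label{smooth}
\end{gather}
Here $\Delta=\OP(n^{-1/2})$ and the $\gamma_i$ are functions of the covariates. In particular $\sum_jw_{ij}^2\le C/(nh)$. We work on this event, and turn bounds on conditional moments into $\OP$ bounds by Markov's inequality.

Put $e_i=\eps_i-\beta(X_i)$. Then $Nb\{\widehat f(t)-\widetilde f(t)\}=U+T$, where
$$
U=\sum_i\{k(\widehat\eps_i)-k(e_i)\},\qquad T=\sum_i\{k(e_i)-k(\eps_i)\}.
$$
The first three steps show, without using (B), that
\begin{equation}
U=\oP(\sqrt{nb}+nb\mu_2). \label{U}
\end{equation}

\medskip\noindent{\it Step 1: the residuals.}
Let $\lambda_j=\dot\Lambda_{\theta_o}(Y_j)$. By (C5) and (C7),
$$
\Lambda_{\widehat\theta}(Y_j)=m(X_j)+\eps_j+(\widehat\theta-\theta_o)^\top\lambda_j+\rho_j,\qquad\sum_j|\rho_j|=\OP(1).
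$$
Together with (\ref{smooth}), this gives $\widehat\eps_i=e_i-Z_i+u^\top D_i+r_i$, where
\begin{gather*}
Z_i=\sum_{j\ne i}w_{ij}\eps_j,\qquad
u=\begin{pmatrix}\widehat\theta-\theta_o\\ \Delta\end{pmatrix},\qquad
D_i=\begin{pmatrix}\lambda_i-\sum_jw_{ij}\EX\lambda_j\\-\gamma_i\end{pmatrix},\\
r_i=-w_{ii}\eps_i-(\widehat\theta-\theta_o)^\top\sum_jw_{ij}(\lambda_j-\EX\lambda_j)+\Big(\rho_i-\sum_jw_{ij}\rho_j\Big).
\end{gather*}
Note that $\|u\|=\OP(n^{-1/2})$. Given the covariates, $e_i$ and $D_i$ are functions of $\eps_i$, whereas $Z_i$ is independent of $\eps_i$.

The centered sum in $r_i$ has conditional second moment at most $C/(nh)$. By (\ref{weights}), the three terms of $r_i$ therefore contribute $\OP(h^{-1})$, $\OP(h^{-1/2})$ and $\OP(1)$ to $\sum_i|r_i|$. Since $|k'|\le C/b$, deleting the $r_i$ changes $U$ by $\OP((bh)^{-1})=\oP(\sqrt{nb})$.

\medskip\noindent{\it Step 2: linearization.}
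For all real $e$ and $d$,
\begin{equation}
|k(e+d)-k(e)-dk'(e)|\le C\Big(\frac{d^2}{b^2}\one\{|e-t|\le2b\}+\frac{d^4}{b^4}\Big). \label{taylor}
\end{equation}
Indeed, the left side is always at most $Cd^2/b^2$, and it is zero if $|e-t|>2b$ and $|d|\le b$. Apply this with $e=e_i$ and $d=u^\top D_i-Z_i$. The indicator $J_i=\one\{|e_i-t|\le2b\}$ satisfies $\EX J_i\le Cb$. Independence, the fourth moments in (C4) and (C5), and the Cauchy--Schwarz inequality give
$$
\EX[Z_i^2J_i]\le\frac{Cb}{nh},\qquad \EX Z_i^4\le\frac C{(nh)^2},\qquad
\EX\|D_i\|^4\le C,\qquad \EX[\|D_i\|^2J_i]\le Cb^{1/2}.
$$
So the remainders add up to $\OP\big((bh)^{-1}+(nb^4h^2)^{-1}+b^{-3/2}\big)$. The middle term is $o(b^{-1})$ by (C2), and (\ref{rates}) yields
\begin{equation}
U=-\sum_iZ_ik'(e_i)+u^\top\sum_iD_ik'(e_i)+\oP(\sqrt{nb}). \label{lin}
\end{equation}

\medskip\noindent{\it Step 3: the linear terms.}
Write $k'(e_i)=a_i+\xi_i$ with $a_i=\EX k'(e_i)$. Integration by parts gives $a_i=-\int k(s-\beta(X_i))f'(s)\,ds$, so $|a_i|\le Cb$. Also $\EX\xi_i^2\le C/b$. Now
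$$
\sum_iZ_ik'(e_i)=\sum_j\Big(\sum_{i\ne j}a_iw_{ij}\Big)\eps_j+\sum_i\sum_{j\ne i}w_{ij}\xi_i\eps_j.
$$
The first sum on the right has conditional second moment at most $Cnb^2$. In the double sum, the term $(i,j)$ is conditionally orthogonal to every other term except $(j,i)$. Its conditional second moment is thus at most $Cb^{-1}\sum_{i,j}w_{ij}^2\le C/(bh)$. Both sums are $\oP(\sqrt{nb})$.

The terms $D_ik'(e_i)$ are conditionally independent, with second moments at most $C/b^2$. Since $D_i$ differs from $(\lambda_i^\top,0)^\top$ by a bounded function of the covariates,
$$
\Big\|\sum_iD_ik'(e_i)\Big\|\le\OP(\sqrt n/b)+Cnb+\sum_i\|\ell(X_i)\|,
$$
where $\ell(X_i)=\EX[\lambda_ik'(e_i)]$, that is,
$$
\ell(x)=\int\phi(x,s)k'(s-\beta(x))\,ds=-\int\partial_s\phi(x,s)\,k(s-\beta(x))\,ds.
$$
Let $\eta=b^{7/12}$. If $|\beta(x)|\le\eta$, then $\|\ell(x)\|\le C\int_{t-2\eta}^{t+2\eta}\|\partial_s\phi(x,s)\|\,ds$. For every $x\in S$, H\"older's inequality and (C5) give $\|\ell(x)\|\le Cb^{-1}b^{3/4}$. By (C6) and Markov's inequality,
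$$
\E\big[\|\ell(X)\|\one\{X\in S\}\big]\le C\eta+Cb^{-1/4}\mu_2/\eta^2=C\eta(1+\mu_2/b^2).
$$
As $\eta=o(\sqrt b)$, the second term of (\ref{lin}) is $\oP(\sqrt{nb}\,(1+\mu_2/b^2))$. In view of (\ref{rates}), this proves (\ref{U}).

\medskip\noindent{\it Step 4: the bias.}
The variable $T$ is a sum of $n$ independent copies of $\one\{X\in S\}\{k(\eps-\beta(X))-k(\eps)\}$. By (C3) and (D), $\sup_S|\beta|\le Ch\to0$. Hence
\begin{align}
\E T&=\pi_Snb\int K_3(v)\,\E\big[f(t+bv+\beta(X))-f(t+bv)\mid X\in S\big]\,dv\nonumber\\
&=\pi_Snb\,\big\{f'(t)\mu_1+\tfrac12f''(t)\mu_2+o(|\mu_1|+\mu_2)\big\}. \label{meanT}
\end{align}
Given $X$, the summand is at most $C|\beta(X)|/b$ in absolute value, and it vanishes unless $\eps$ lies in a set of length at most $4b$. With (\ref{rates}) we get
\begin{equation}
\Var T\le Cn\mu_2/b\le C(nb)^{3/2}\mu_2. \label{varT}
\end{equation}
Under (B), the bounds (\ref{U}), (\ref{meanT}) and (\ref{varT}) give $U+T=\oP(\sqrt{nb})$. Since $N/n\to\pi_S$ in probability, this is (\ref{main}).

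\medskip\noindent{\it Necessity of {\rm(B)}.}
Assume (\ref{main}) and put $\tau=(nb)^{-1/2}+|\mu_1|+\mu_2$. By (\ref{U}), $T/(nb\tau)\to0$ in probability. This sequence is bounded in $L^2$ by (\ref{meanT}) and (\ref{varT}), so its mean tends to zero. Therefore $\{f'(t)\mu_1+\frac12f''(t)\mu_2\}/\tau\to0$ for every $t$. The functions $f'$ and $f''$ are linearly independent, because a density on $\R$ is neither affine nor a constant plus an exponential. Two suitable values of $t$ then give $\mu_1/\tau\to0$ and $\mu_2/\tau\to0$, which is (B). \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{clt}.}
By Theorem \ref{rep} we may replace $\widehat f$ by $\widetilde f$. We have
$$
\sqrt{nb}\,\{\widetilde f(t)-b^{-1}\E k(\eps)\}
=\frac nN\sum_{j=1}^n\frac{\one\{X_j\in S\}\{k(\eps_j)-\E k(\eps)\}}{\sqrt{nb}}.
$$
The summands are i.i.d., centered and bounded by $C(nb)^{-1/2}\to0$, and the sum of their variances tends to $\pi_Sf(t)\int K_3^2$. Lindeberg's theorem gives the stated limit for this expression. Finally, by Taylor's formula,
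$$
b^{-1}\E k(\eps)=\int K_3(v)f(t+bv)\,dv=f(t)+\frac{b^{q_3}}{q_3!}f^{(q_3)}(t)\int v^{q_3}K_3(v)\,dv+o(b^{q_3}),
$$
and $\sqrt{nb}\,b^{q_3}=O(1)$. \hfill$\Box$

\begin{lem}\label{design}
Assume {\rm(C1)--(C3)} and {\rm(D)}. Let $\Delta=\sup_x|F_n(x)-F_X(x)|$, where $F_n$ and $F_X$ are the empirical and the true distribution function of the covariate. Then $\Delta=\OP(n^{-1/2})$. For a small enough constant $c_0>0$, the event $\{\Delta\le c_0h\}$ has probability tending to one, and {\rm(\ref{weights})} and {\rm(\ref{smooth})} hold on it for large $n$.
\end{lem}

\noindent{\bf Proof.}
The inequality $\PP(\Delta>z)\le Ce^{-2nz^2}$, $z>0$, of Dvoretzky, Kiefer and Wolfowitz (1956) gives the two probability statements, because $nh^2\to\infty$. For a Lipschitz function $\psi$ with compact support, integration by parts gives
$$
\Big|\frac1n\sum_j\psi(X_j)-\E\psi(X)\Big|=\Big|\int(F_n-F_X)\psi'\Big|\le\Delta\int|\psi'|.
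$$
Extend $m$ to a Lipschitz function on $\R$. Take first $\psi=K_h(\cdot-x)$ and then $\psi=\{m(\cdot)-m(x)\}K_h(\cdot-x)$, and call the two sample means $\widehat f_X(x)$ and $\widehat\nu(x)$. We obtain
$$
|\widehat f_X-\overline f_X|\le C\Delta/h,\qquad|\widehat\nu-\nu|\le C\Delta.
$$
If $\Delta\le c_0h$ with $c_0$ small, then $\widehat f_X\ge c/2$ on $S$, and so $|w_{ij}|\le C(nh)^{-1}\one\{|X_i-X_j|\le h\}$. An interval of length $2h$ contains at most $n(2h\sup f_X+2\Delta)\le Cnh$ covariates, and (\ref{weights}) follows. For (\ref{smooth}), note that $\sum_jw_{ij}m(X_j)-m(X_i)=\widehat\nu(X_i)/\widehat f_X(X_i)$. Since $|\beta|\le Ch$, we have on $S$
$$
\Big|\frac{\widehat\nu}{\widehat f_X}-\beta\Big|
=\frac{|(\widehat\nu-\nu)-\beta(\widehat f_X-\overline f_X)|}{\widehat f_X}\le C\Delta. \eqno\Box
$$

\bigskip\noindent{\bf Proof of Proposition \ref{bias}.}
Write $m(y)-m(y-z)=zM(y,z)$, where $M(y,z)=\int_0^1m'(y-sz)\,ds$ is of class $C^{q_1-1}$. If $[x-h,x+h]\subset\mathcal X$, then $\overline f_X(x)=f_X(x)+O(h)$ and
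$$
\nu(x)=\int z\,M(x+z,z)f_X(x+z)\,K_h(z)\,dz.
$$
Suppose that $f_X\in C^r$ with $r\le q_1-1$. Expanding $M(x+z,z)f_X(x+z)$ in $z$ and using the vanishing moments of $K_1$, we find that $\nu(x)$ and $\beta(x)$ are $O(h^{r+1})$, uniformly over such $x$.

(i) The preceding remarks give (D), and with $r=q_1-1$ they give (B). Now let $S$ be an interval and $r=q_1-2$. Then $\mu_2=O(h^{2q_1-2})$ and
$$
\pi_S\mu_1=\int_S\nu(x)\,dx+O(h^{q_1})=\int zH(z)K_h(z)\,dz+O(h^{q_1}),\qquad
H(z)=\int_{S+z}M(y,z)f_X(y)\,dy.
$$
By Leibniz's rule $H'\in C^{q_1-2}$ near zero. Hence $\mu_1=O(h^{q_1})=o(n^{-1/2})$, and (B) holds.

(ii) Taking $r=2$ gives $\beta=O(h^3)$ on $[h,1-h]$. Uniformly in $0\le s\le1$,
$$
\overline f_X(sh)=f_X(0)\kappa_0(s)+O(h),\qquad \nu(sh)=hm'(0)f_X(0)\kappa_1(s)+O(h^2).
$$
The same formulas hold at $1-sh$, with $f_X(1)$ and $-m'(1)$ in place of $f_X(0)$ and $m'(0)$. This proves (D). Integrating $\beta f_X$ and $\beta^2f_X$ over the three parts of $[0,1]$ gives the claims about $\mu_1$ and $\mu_2$. \hfill$\Box$

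\end{document}
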